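# Parikh Automata with ω-Regular Acceptance Conditions: The Decidability Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A Parikh automaton on infinite words tests its counters against a semilinear set after every step and accepts depending on the sequence of outcomes. Nonemptiness is known to be decidable for reachability and Büchi acceptance, and undecidable for safety and co-Büchi acceptance. We settle its decidability for every ω-regular condition on the outcomes of finitely many semilinear tests.

We call a condition *tame* if it satisfies a certain inequality between idempotents. For every fixed tame condition, nonemptiness is decidable, and it is in NP if the tests are Boolean combinations of linear inequalities. This covers conditions that depend on every step of a run, such as counting modulo $k$ how often a test succeeds. Nonemptiness is decidable exactly for a larger, effectively recognizable class, the *almost tame* conditions, one of which has non-primitive-recursive complexity. If automata may also have an ordinary Büchi condition on states, it is decidable exactly for the tame conditions. Both characterizations persist when a stack is added. For automata without a stack, we also classify universality, model checking, and games.

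## 1 Introduction

Many requirements on reactive systems compare numbers of events, such as requests and responses. Parikh automata, due to Klaedtke and Rueß [11], are a standard formalism for such requirements. They add up vectors while reading a word and test the sum against a semilinear set. The counters never block a transition, and nonemptiness over finite words is NP-complete [5].

Guha, Jecker, Lehtinen, and Zimmermann [10] extended the model to infinite words. The test is now evaluated after every step, and the acceptance condition says when it must succeed: once (reachability), always (safety), infinitely often (Büchi), or almost always (co-Büchi). They proved nonemptiness NP-complete for reachability and Büchi acceptance, and undecidable for the other two. Dang, Ibarra, and San Pietro [4] had found a similar contrast for reversal-bounded counter machines.

Some further decidable cases are known. Grobler and Siebertz [9] decide the conjunction of two Büchi conditions, using the Ramsey quantifiers of Bergsträßer et al. [1]. Decidable fragments of temporal logics over related systems appear in [2, 18]. The limit and reset conditions of [8] change how the counters are evaluated, and we do not consider them. To our knowledge, no earlier work gives a necessary and sufficient criterion on the acceptance condition.

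We give such a criterion. We let finitely many semilinear tests assign a color to each configuration, and we accept a run if its sequence of colors belongs to a fixed ω-regular language $W$. The four cases of [10] suggest a rule: a condition is decidable if it can be confirmed at selected positions of a run, and undecidable if all positions must be inspected. This rule is wrong in two ways.

First, some conditions that inspect all positions are easy. It is undecidable whether a Parikh automaton has an accepting finite run that never visits a semilinear set $C$, because $C$ can describe the errors in a simulation of a two-counter machine [10]. We show that it is decidable whether some accepting finite run visits $C$ an *even* number of times. This is an instance of our theorem for *tame* conditions. These are the conditions under which an accepted word stays accepted when an idempotent factor is replaced by an equally long idempotent factor that absorbs it.

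Second, a condition can permit arbitrarily long faithful simulations and still be decidable. The condition "$a$ until $\#$" is undecidable, but "$a$ until $\#$, or infinitely often $a$" is decidable, although not in primitive recursive time. This leads to the *almost tame* conditions. Our main result is that nonemptiness is decidable if and only if $W$ is almost tame. Table 1 lists the corresponding results for the other decision problems of [10].

The main tool is a flattening lemma. For tame $W$, every finite path can be replaced by one that iterates a bounded number of cycles and whose colors are at least as good for acceptance. Replacing paths by flat ones is a standard technique for counter systems [12]. The difficulty here is that reordering a path changes its intermediate counter values, and hence its colors, in an uncontrolled way. We use Ramsey's theorem to make many reorderings with the same effect on the colors, so that their combined effect is idempotent. The inequality defining tameness is a local variant of the one by which Pin [17] characterized the polynomial closure of the group languages. Our undecidability proofs build on the error-checking simulation of [10].

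The lower bounds for nonemptiness that simulate counter programs, and the proof for pushdown automata, are in the appendix.

## 2 Definitions

**Semilinear sets.** The semilinear subsets of $\mathbb N^d$ are, effectively, those definable in Presburger arithmetic [7]. By quantifier elimination, each is a Boolean combination of linear inequalities and congruences. A *clique* of a binary relation $R$ is an infinite sequence $c_1,c_2,\dots$ of distinct elements with $(c_i,c_j)\in R$ for all $i<j$.

**Proposition 1** ([1]). *Deciding whether the relation defined by a given existential Presburger formula has a clique is in NP. In particular, the existence of a clique is decidable for semilinear relations.*

**Monoids.** Let $W\subseteq\Gamma^\omega$ be ω-regular. From a Büchi automaton for $W$ one can compute a morphism $h$ from $\Gamma^*$ onto a finite monoid $M$ that *saturates* $W$ [16]. This means that for nonempty words with $h(u_i)=h(v_i)$ for all $i$, we have $u_0u_1\cdots\in W$ if and only if $v_0v_1\cdots\in W$.

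We call $h(u)$ the *value* of $u$. After adjoining a new identity $\varepsilon$, only the empty word has value $\varepsilon$. Let $S=M\setminus\{\varepsilon\}$ and $N=|M|!$, so that $m^N$ is idempotent for every $m\in M$. By saturation, it makes sense to ask whether an infinite product of elements of $S$ is in $W$, and the answer does not depend on how the factors are grouped.

For $m,m'\in S$, we write $m\le m'$ if for all $x,y\in M$ and $z\in S$,

$$xmyz^\omega\in W\implies xm'yz^\omega\in W,\tag{1}$$

$$x(my)^\omega\in W\implies x(m'y)^\omega\in W.\tag{2}$$

We also put $\varepsilon\le\varepsilon$. This is the usual syntactic preorder, and it is compatible with multiplication. If $x\le x'$, $z\le z'$, and $xz^\omega\in W$, then $x'z'^\omega\in W$.

The *residual* of a finite word $p$ is $p^{-1}W=\{w\mid pw\in W\}$. It depends only on $h(p)$ and is again saturated by $h$. The language $W$ is *clopen* if, for some $k$, membership in $W$ depends only on the first $k$ letters.

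**Parikh automata.** We consider automata $\mathcal A=(Q,\Sigma,q_I,\Delta)$ with a finite set $\Delta\subseteq Q\times\Sigma\times\mathbb N^d\times Q$ of transitions. Such an automaton is *deterministic* if each state has at most one outgoing transition per letter.

A *configuration* is a pair $(q,\vec v)\in Q\times\mathbb N^d$. The transition $(q,a,\vec u,q')$ processes $a$ and leads from $(q,\vec v)$ to $(q',\vec v+\vec u)$. A *path* consists of a start configuration and a finite or infinite sequence of consecutive transitions. A *run* is a path from $(q_I,\vec 0)$, infinite unless stated otherwise.

A Parikh automaton over finite words accepts by a finite run that ends in an accepting state with a vector in a given semilinear set. Universality is undecidable for these automata [11].

## 3 Parikh Automata with ω-Regular Acceptance

Fix a finite set $\Gamma$ of colors and an ω-regular language $W\subseteq\Gamma^\omega$. A *coloring* of $\mathcal A$ is a map $\chi\colon Q\times\mathbb N^d\to\Gamma$ such that every set $\{\vec v\mid\chi(q,\vec v)=\gamma\}$ is semilinear. It is *polyhedral* if it is given by case distinctions over Boolean combinations of linear inequalities.

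The *color word* of a path through $c_0,\dots,c_n$ is $\chi(c_0)\cdots\chi(c_{n-1})$, and likewise for infinite paths. The value $\operatorname{val}(\pi)$ of a finite path is the value of its color word.

A *$W$-Parikh automaton* ($W$-PA) is a pair $(\mathcal A,\chi)$. A run is accepting if its color word is in $W$, and an input is accepted if some accepting run processes it. A *fair* $W$-PA also has a set of states that accepting runs must visit infinitely often.

**Example 1.** Color a configuration $1$ if its state is accepting and its vector lies in a semilinear set $C$, and $0$ otherwise. Then $0^*1\Gamma^\omega$, $1^\omega$, $(0^*1)^\omega$, and $\Gamma^*1^\omega$ give the synchronous reachability, safety, synchronous Büchi, and co-Büchi automata of [10]. The asynchronous conditions are intersections of two reachability or two Büchi conditions over four colors.

An *error pair* is a pair $(e,f)$ of idempotents of $S$ such that $ef=fe=f$, and $e=h(u)$ and $f=h(v)$ for some words $u,v$ of equal length. Think of $u$ as reporting a correct step and of $v$ as reporting an error. A nonempty product of such words has value $e$ if all factors are $u$, and value $f$ otherwise. Any two nonempty words $u,v$ of equal length yield an error pair, namely the values of

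$$u^{3N^2}\quad\text{and}\quad(u^Nv^Nu^N)^N.\tag{3}$$

We say that $W$ is **tame** if $e\le f$ for every error pair $(e,f)$. A finite word, or its value, is tame if its residual is tame. Extensions of tame words are tame.

We say that $W$ is **almost tame** if it satisfies both of the following conditions.

- **(A)** For every $x\in M$ and every error pair $(e,f)$, if $xe^\omega\in W$ then $xf^\omega\in W$.
- **(B)** Every infinite word outside $W$ has a tame prefix.

Every tame condition is almost tame.

**Remark 1.** These notions do not depend on $h$. Any two saturating morphisms have a common refinement. Error pairs of a refinement project to error pairs, and by (3) every error pair is such a projection. Using a common morphism, we see that tame conditions are closed under finite unions and intersections. They are also closed under inverse letter-to-letter morphisms.

**Remark 2.** Both notions are decidable, given a Büchi automaton for $W$. The pairs of values of equally long nonempty words form the semigroup generated by $h(\Gamma)\times h(\Gamma)$, so the error pairs can be listed. By Ramsey's theorem, (B) holds if and only if $xg$ is tame whenever $g\in S$ is idempotent and $xg^\omega\notin W$.

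**Example 2.** Take a deterministic finite automaton over $\Gamma$ in which every color permutes the states, and mark some of its transitions. Let $W$ require that a marked transition be taken at least once, or let it require this infinitely often.

In both cases $W$ is tame. Let the value of a word record its permutation and the states from which it takes a marked transition. In an error pair, both $e$ and $f$ act as the identity. Since $f=ef$, the element $f$ takes a marked transition from every state from which $e$ does. Hence $e\le f$.

With one state we obtain reachability and Büchi acceptance. With $k$ states we obtain "some $\#$ is preceded by a number of $1$'s divisible by $k$". The question about an even number of visits from the introduction is of this form: use $1$ for the visits to $C$, and show $\#$ in a sink entered after an accepting finite run.

**Example 3.**

1. Safety and co-Büchi acceptance violate (A), as witnessed by (3) with $u=1$ and $v=0$.
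2. Let $\Gamma=\{a,b,\#\}$. The condition $a^*\#\Gamma^\omega$ is not tame, as witnessed by (3) with $u=a$ and $v=b$, followed by $\#^\omega$. It equals its residual after every word $a^n$, so it violates (B) at $a^\omega$.
3. The same witness shows that
   $$W_0=a^*\#\Gamma^\omega\ \cup\ (\Gamma^*a)^\omega$$
   is not tame. However, $W_0$ is almost tame. For (A), note that $xu^\omega\in W_0$ implies $x(uv)^\omega\in W_0$ for all words $x,u,v$ with $u$ nonempty, and that $f=ef$. For (B), a word outside $W_0$ has a prefix in $a^*b$, whose residual is a Büchi condition.

| Problem | Automata | Decidable if and only if |
|---|---|---|
| Nonemptiness | det. or nondet., with or without a stack | $W$ is almost tame |
| Nonemptiness | the same, but fair | $W$ is tame |
| Universality, model checking | det. | $\Gamma^\omega\setminus W$ is almost tame |
| Universality, model checking | nondet. | $W$ is clopen |
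| Games | det. or nondet. | $W$ is clopen |

*Table 1: Decidability for $W$-PA, for every fixed ω-regular $W$.*

## 4 Flattening

A finite path is *flat* if its sequence of transitions is a product of at most $|Q|^2+|\Delta|$ powers $\beta^n$ with $|\beta|\le|Q|$. It is *$k$-flat* if it is a concatenation of at most $k$ flat paths. The first lemma is folklore.

**Lemma 1.** *For every finite path there is a flat path with the same start, end, and length. We call it a* shortcut.

*Proof.* Cut the path at the first occurrence of each state. In each of the at most $|Q|$ pieces, delete cycles until no state repeats. The remaining path has fewer than $|Q|^2$ transitions and visits the same states as the original one.

The deleted transitions form a multiset in which every state has equal in-degree and out-degree. Repeatedly choose a simple cycle in its support and subtract it as often as possible. Each round shrinks the support, so we obtain at most $|\Delta|$ powers of simple cycles. Insert these into the remaining path. ∎

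Lemma 1 says nothing about the colors of a shortcut. For tame conditions, we need no information about them.

**Lemma 2 (Flattening).** *Let $W$ be tame. There is a number $K$, computable from $|M|$, with the following property. For every finite path $\pi$ of a $W$-PA, there is a $K$-flat path $\pi'$ with the same start and end and with $\operatorname{val}(\pi)\le\operatorname{val}(\pi')$.*

*Proof.* By Ramsey's theorem, choose $K$ such that every labeling of the pairs of a $K$-element set by $|M|^2$ labels has a homogeneous subset of size $4N+1$.

Consider the paths $\pi'$ that have the same start and end as $\pi$ and satisfy $\operatorname{val}(\pi)\le\operatorname{val}(\pi')$. Choose one, together with a factorization $\pi'=\pi_1\cdots\pi_k$ into nonempty flat paths, such that $k$ is minimal. This is possible because $\pi$ is a candidate and single transitions are flat.

Suppose $k>K$. For $0\le i<j\le k$, fix a shortcut $\sigma_{i,j}$ of $\pi_{i+1}\cdots\pi_j$, and label $\{i,j\}$ by

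$$\big(\operatorname{val}(\pi_{i+1}\cdots\pi_j),\ \operatorname{val}(\sigma_{i,j})\big).$$

Let $i_0<\dots<i_{4N}$ be homogeneous with label $(e,s)$. Considering three of these indices shows that $ee=e$.

For $r=0,4,\dots,4N-4$, replace the part of $\pi'$ between the cuts $i_{r+1}$ and $i_{r+3}$ by its shortcut. Shortcuts preserve start and end configurations, so all other parts keep their colors. The part between $i_0$ and $i_{4N}$ keeps its length, and its value changes from $e$ to

$$f=(ese)^N.$$

Thus $(e,f)$ is an error pair, and $e\le f$. The new path is therefore also a candidate. But each shortcut replaces at least two flat factors by one, which contradicts the minimality of $k$. ∎

Next, we show that the values of flat paths are Presburger definable. For a vector $\vec v$ and any sequence $\tau\in\Delta^*$, let $\operatorname{val}(\vec v,\tau)$ be the value of the following word. Its $i$-th letter is $\chi(q,\vec v+\vec u)$, where $q$ is the source of the $i$-th transition of $\tau$ and $\vec u$ is the sum of the vectors of the earlier transitions. For paths, this agrees with the previous definition.

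**Lemma 3.**

1. *For $\beta\in\Delta^+$ and $m\in M$, the set $\{(\vec v,n)\mid\operatorname{val}(\vec v,\beta^n)=m\}$ is effectively semilinear.*
2. *The relation $R_{k,m}$, consisting of the pairs of configurations joined by a $k$-flat path of value $m$, is effectively semilinear.*
3. *For fixed $k$ and $M$ and for polyhedral colorings, a nondeterministic polynomial-time algorithm outputs existential Presburger formulas whose disjunction, over all its computations, defines $R_{k,m}$.*

*Proof.* 1.) The color $\chi(q,\vec v)$ is determined by $q$, the residue of $\vec v$ modulo some number $P$, and the truth values of some $L$ linear inequalities. Write $\beta^n=(\beta^P)^{n'}\beta^{n''}$ with $n''<P$. The last factor is handled by a finite case distinction. So we may assume that the effect of $\beta$ is divisible by $P$.

At a fixed position of $\beta$, the counter vector is an affine function of the number of the iteration. Its residue is constant, and each inequality changes its truth value at most once. Hence the iterations split into at most $L|\beta|+1$ intervals on each of which all these truth values are constant.

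All iterations in one interval have the same color word $w$. An interval of length $l$ therefore has value $h(w)^l$, which is determined by $w$, $\min(l,N)$, and $l\bmod N$.

The required formula is a disjunction over the residue of $\vec v$ and, for each interval, over the truth values, $\min(l,N)$, and $l\bmod N$. We keep the choices that give total value $m$. Each disjunct quantifies the lengths of the intervals existentially and verifies the choices. It suffices to verify the inequalities in the first and the last iteration of each interval.

2.) Take the disjunction over all admissible lists of words $\beta$ and over values for their powers with product $m$. Quantify the exponents and the intermediate vectors existentially, and apply Item 1 to each power.

3.) Here $P=1$. Guess the list of words, the values, and one disjunct from Item 1 for each power. All these objects have polynomial size. ∎

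From now on, our algorithms assume that some counter is incremented by every transition. Such a counter can always be added. It ensures that no path repeats a configuration.

**Lemma 4.** *Let $W$ be tame. A configuration $c_0$ has an infinite path with color word in $W$ if and only if there are $x,z\in S$ with $xz^\omega\in W$ such that*

$$\{(c,c')\mid (c_0,c)\in R_{K,x}\text{ and }(c,c')\in R_{K,z}\}\tag{4}$$

*has a clique. In particular, the existence of such a path is decidable.*

*Proof.* A clique $c_1,c_2,\dots$ yields a path through $c_0,c_1,c_2,\dots$ whose pieces have the values $x,z,z,\dots$

Conversely, take a path from $c_0$ with color word in $W$. By Ramsey's theorem, it passes through configurations $c_1,c_2,\dots$ such that all prefixes ending in some $c_i$ have one value $x_0\in S$, and all infixes from $c_i$ to $c_j$ with $i<j$ have one value $z_0\in S$. Then $x_0z_0^\omega\in W$.

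Apply Lemma 2 to each of these prefixes and infixes. By Ramsey's theorem again, on an infinite subsequence the resulting $K$-flat paths have constant values $x\ge x_0$ and $z\ge z_0$. Then $xz^\omega\in W$, and the subsequence is a clique of (4).

Decidability follows from Lemma 3 and Proposition 1. ∎

## 5 Decision Problems

Throughout, $W$ is a fixed ω-regular language. The automaton, including its input alphabet and dimension, is the input. Numbers are written in binary.

Our lower bounds use automata assembled from *blocks*. A block is a chain of fresh states whose last transition performs the counter updates and enters the next block. Given a semilinear condition and two words of the block's length, the coloring can spell the first word along the block if the condition holds, and the second otherwise. We say that the block *emits* this word. In the same way, a final lasso without counter updates can emit one of two ultimately periodic words.

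Unless we specify the input letters, every transition gets its own letter. This makes the automaton deterministic.

**Lemma 5.** *If $W$ is not clopen, there are nonempty words $x,u$ and ultimately periodic words $z^+,z^-$ such that $xu^nz^+\in W$ and $xu^nz^-\notin W$ for all $n\ge0$.*

*Proof.* There are arbitrarily long words whose residual is neither empty nor $\Gamma^\omega$, and prefixes inherit this property. A long enough such word has distinct nonempty prefixes $x$ and $xu$ of equal value. Both $x^{-1}W$ and its complement are nonempty and ω-regular, so both contain ultimately periodic words. ∎

### 5.1 Nonemptiness

**Theorem 1.** *Let $W$ be ω-regular.*

1. *If $W$ is tame, nonemptiness is decidable for $W$-PA and for fair $W$-PA. For polyhedral colorings it is in NP, and it is NP-complete if $W$ is not clopen.*
2. *Nonemptiness of $W$-PA is decidable if and only if $W$ is almost tame.*
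3. *Nonemptiness of fair $W$-PA is decidable if and only if $W$ is tame.*
4. *For the condition $W_0$ of Example 3, nonemptiness of $W_0$-PA is decidable but not primitive recursive, even for polyhedral colorings.*

*All lower bounds hold for deterministic automata.*

*Proof.* 1.) Fairness can be expressed by adding a bit to the colors and intersecting with a Büchi condition. By Remark 1 this preserves tameness, so we only consider automata without fairness. Decidability is Lemma 4.

For the NP bound, guess $x$ and $z$, and guess one formula from Lemma 3.3 for each of the two relations in (4). Then apply Proposition 1. This procedure is complete: by Ramsey's theorem, if a finite union of relations has a clique, then so does one of its members.

For hardness, take a subset-sum instance with numbers $a_1,\dots,a_n$ and target $t$, and the words of Lemma 5. The automaton emits $x$ and then $n$ copies of $u$. During the $i$-th copy, it may add $a_i$ to a counter. It then emits $z^+$ if the counter equals $t$, and $z^-$ otherwise. Its language is nonempty exactly if the instance is solvable.

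2.) Undecidability is proved in Appendix A. Here, let $W$ be almost tame.

For $t=0,1,2,\dots$, the algorithm lists all run prefixes of length $t$. For a prefix with value $p$ and last configuration $c$, it performs two tests.

- **(a)** If $p$ is tame, it decides by Lemma 4 whether $c$ has an infinite path with color word in $p^{-1}W$.
- **(b)** It decides whether there is an $s\in S$ with $ps^\omega\in W$ such that
  $$\{(c',c'')\mid(c,c')\in R_{1,s}\text{ and }(c',c'')\in R_{1,s}\}$$
  has a clique.

If a test succeeds, the algorithm answers "nonempty". If all tests fail and all prefixes of length $t$ have tame values, it answers "empty". Both answers are correct, so it remains to prove termination.

Suppose the language is empty. Then every run is rejecting and, by (B), has a prefix with a tame value. So the prefixes whose values are not tame form a finitely branching tree without an infinite branch. By Kőnig's lemma this tree is finite, and the algorithm stops.

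Now suppose there is an accepting run. Fix a shortcut for each of its infixes. By Ramsey's theorem, there are positions $j_0<j_1<\cdots$ such that all infixes between two of them have the same idempotent value $e$, and all their shortcuts have the same value $s$. Let $x$ be the value of the prefix of length $j_1$. Then $xe=x$ and $xe^\omega\in W$.

If $xs^\omega\in W$, then Test (b) succeeds for $t=j_1$.

Otherwise, (B) gives a $k\ge1$ such that $xs^k$ is tame. Build a new run that follows the given one up to $j_1$. From there, it crosses the successive intervals $[j_i,j_{i+1}]$ by repeating the pattern

$$\text{one original infix},\qquad k\text{ shortcuts},\qquad\text{one original infix}.$$

Let $f=(es^ke)^N$. Shortcuts preserve lengths, so $(e,f)$ is an error pair. The new run has the value sequence $xf^\omega$, so it is accepting by (A). It also has a prefix with the tame value $xes^k=xs^k$. Test (a) succeeds on this prefix.

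3.) and 4.) Decidability follows from Items 1 and 2 and Example 3. The lower bounds are proved in Appendix A. ∎

A *pushdown* $W$-PA has a stack, which initially holds one symbol. Each transition processes one letter and also replaces a specified top symbol by a word. Colors still depend only on the state and the counters.

**Theorem 2.** *Let $W$ be ω-regular. Nonemptiness of pushdown $W$-PA is decidable if and only if $W$ is almost tame. For fair pushdown $W$-PA, it is decidable if and only if $W$ is tame.*

The proof, in Appendix B, applies the argument of Lemma 2 along a branch of a derivation tree.

### 5.2 Universality and Model Checking

As in [10], a transition system is a finite automaton all of whose infinite runs are accepting. Model checking asks whether a given $W$-PA accepts every word of a given transition system. Universality is a special case.

**Theorem 3.** *Let $W$ be ω-regular and $\overline W=\Gamma^\omega\setminus W$. The following holds both for universality and for model checking.*

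1. *For deterministic $W$-PA, the problem is decidable if and only if $\overline W$ is almost tame. If $\overline W$ is tame and not clopen, it is coNP-complete for polyhedral colorings.*
2. *For nondeterministic $W$-PA, the problem is decidable if and only if $W$ is clopen.*

*Proof.* 1.) A word of the system is rejected if it has no run, or if its unique run has a color word in $\overline W$. The first case does not involve the counters and is detected in polynomial time. The second is nonemptiness of the product with the system, viewed as a $\overline W$-PA. So the upper bounds follow from Theorem 1.

Conversely, take a deterministic $\overline W$-PA and delete the states from which no infinite path starts. If the initial state is deleted, the language is empty. Otherwise, whenever a state lacks a transition for some letter, copy one of its transitions and give the copy that letter.

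The set of color words of runs is unchanged, and every input now has exactly one run. So the result is universal as a $W$-PA exactly if the original automaton is empty. The lower bounds follow from Theorem 1.

2.) If $W$ is clopen, the counters matter only during a bounded number of steps. The language of a $W$-PA is then effectively ω-regular, and both problems are decidable.

Otherwise, take the words of Lemma 5 and a Parikh automaton $\mathcal B$ over finite words with alphabet $\Sigma$. We build a $W$-PA over $\Sigma\cup\{\$\}$, where $\$$ is fresh. It ignores all input letters except those at the *relevant* positions $|x|+i|u|$ with $i\ge1$, counted from $1$. After emitting $x$, it chooses one of two components.

- The first component emits copies of $u$ and simulates $\mathcal B$ on the relevant letters. At the first relevant $\$$, it enters a lasso. The lasso emits $z^+$ if the simulated run is accepting, and $z^-$ otherwise.
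- The second component emits $z^+$ and has no transition for a relevant $\$$.

The second component accepts exactly the inputs without a relevant $\$$. Any other input is accepted exactly if $\mathcal B$ accepts the word of relevant letters before the first relevant $\$$. So the $W$-PA is universal if and only if $\mathcal B$ is. ∎

### 5.3 Infinite Games

Let $L\subseteq(\Sigma_1\times\Sigma_2)^\omega$. In each round of the Gale–Stewart game for $L$, Player 1 picks a letter of $\Sigma_1$, and then Player 2 picks a letter of $\Sigma_2$. Player 2 wins a play if the resulting word is in $L$.

**Theorem 4.** *Let $W$ be ω-regular. Whether Player 2 has a winning strategy for the language of a given $W$-PA is decidable if and only if $W$ is clopen. The same holds for deterministic $W$-PA.*

*Proof.* If $W$ is clopen, the language is effectively ω-regular, and the game can be solved by [3].

Otherwise, take the words of Lemma 5 and a two-counter machine, with moves as defined in Appendix A. A deterministic automaton emits $x$ and then one block $u$ per move. On entering a block, Player 2's letter selects the move. On leaving it, Player 1's letter either lets the move be executed or challenges it.

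A challenge leads to a lasso that emits $z^-$ if the move is wrong, and $z^+$ otherwise. Reaching STOP leads to a lasso that emits $z^-$ if $xu^\omega\in W$, and $z^+$ if $xu^\omega\notin W$.

If Player 2 ever selects a wrong move, Player 1 wins by challenging it. If she never does, she wins every challenge, and the unchallenged play follows the computation of the machine. Hence, if $xu^\omega\in W$, she wins exactly if the machine does not terminate. If $xu^\omega\notin W$, she wins exactly if it terminates. ∎

## 6 Conclusion

We have determined, for every ω-regular acceptance condition, which of the four decision problems of [10] are decidable. The criteria can be checked on a finite monoid. They also explain why Büchi acceptance is easier than safety: replacing an idempotent by one that absorbs it keeps every successful test, but may add a failed one.

Two questions remain open. The first is the complexity of the individual almost tame conditions that are not tame, since Theorem 1.4 treats only one of them. The second is which conditions stay decidable when the underlying system is a Petri net. The argument of Lemma 2 works with any choice of length-preserving shortcuts, but in a Petri net they cannot in general be chosen flat.

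## Appendix A: Lower Bounds Omitted in Section 5.1

A two-counter machine has counters $X_0,X_1$, initially zero. Its instructions are increments, conditionals of the form "if $X_i=0$ go to $l$, else decrement $X_i$ and go to $l'$", and STOP. Termination is undecidable [14]. We may assume that the first instruction is not STOP and that the machine empties both counters before stopping.

As in [10], a Parikh automaton represents an integer variable as the difference of two counters. It follows the control flow of the machine and updates $X_0,X_1$, but it chooses the branches of conditionals freely.

A *move* is an increment, or a conditional together with a choice of branch. A move is *wrong* if it takes the zero branch while $X_i\ne0$, or the other branch while $X_i\le0$. A block that executes a move can test whether the move is wrong. A sequence of moves that starts at the first instruction with $X_0=X_1=0$ and contains no wrong move is a prefix of the true computation.

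**Lemma 6.** *Let $p,g$ be nonempty words such that $h(pg)=h(p)$ and $p$ is not tame. From a two-counter machine one can construct a deterministic $W$-PA with the following properties.*

- *It starts in a lasso that cannot be re-entered once it is left.*
- *The run that stays in the lasso has color word $pg^\omega$.*
- *Some run that leaves the lasso is accepting if and only if the machine terminates.*

*Proof.* The lasso emits $p$ and then copies of $g$, whose number is stored in a counter $n$. Since $p$ is not tame, some error pair $(e,f)$ violates (1) or (2) for $p^{-1}W$. Let $u,v$ be words of the same length $\ell$ with values $e,f$.

*Case 1: there are words $x,y,z$ with $pxuyz^\omega\in W$ and $pxvyz^\omega\notin W$.*

After leaving the lasso, the automaton emits $x$. It then starts a clock $t$, which is incremented by every transition, and executes one move per block of length $\ell$. After reaching STOP, it executes dummy blocks forever. The blocks are numbered from $0$ and colored as follows.

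- A block with number less than $n$ emits $v$ if it executes a wrong move, and $u$ otherwise.
- Block $n$ emits $u$ if it is a dummy block, and $v$ otherwise.
- For $t\ge(n+1)\ell$, the color is the letter at position $t-(n+1)\ell$ of $yz^\omega$, counted from $0$, regardless of the state.

This coloring is semilinear. Every run that leaves the lasso has a color word $pg^nxwyz^\omega$ with $w\in\{u,v\}^{n+1}$. It is accepting exactly if none of these $n+1$ blocks emits $v$. Such a run exists for some $n$ if and only if the machine terminates.

*Case 2: there are words $x,y$ with $px(uy)^\omega\in W$ and $px(vy)^\omega\notin W$.*

Let
$$U=u^{\ell+|y|+1}\qquad\text{and}\qquad V=(vy)^\ell v.$$
These words have equal length. A block that *checks* a condition emits $U$ if the condition holds, and $V$ otherwise. It performs its updates in either case.

After leaving the lasso, the automaton emits $x$. It then performs rounds, using an integer variable $k$ that is initially zero. A round has four phases:

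1. One block checks $X_0=X_1=0$.
2. Any number of blocks follow, each of which checks $k<n$ and increments $k$.
3. Moves are executed from the first instruction until STOP is reached. Each block checks that its move is not wrong and that $k>0$, and it decrements $k$.
4. The word $y$ is emitted.

Suppose the machine terminates after $T$ moves. Choose $n=T$, and in every round use $T$ blocks in Phase 2 and the true computation in Phase 3. All checks succeed, so the color word is $pg^nx(U^{2T+1}y)^\omega$. It is in $W$ because $h(U)=e$.

Now suppose the machine does not terminate, and consider any run that leaves the lasso. Every completed round contains a failed check. A round that is never completed stays in Phase 2 or in Phase 3. Then $k$ tends to $+\infty$ or to $-\infty$, so almost all checks of that round fail. Hence $V$ is emitted infinitely often, and at least once in every round before its Phase 4.

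Cut the color word after $pg^nx$ at the copies of $y$ from Phase 4 and at those inside the words $V$. This gives $w_0yw_1y\cdots$ with $w_i\in\{u,v\}^*$. The first cut lies inside a $V$, and so does at least one of any two consecutive cuts. Inside $V$, each $y$ has a $v$ on both sides. So every $w_i$ has a factor $v$, and $h(w_i)=f$. Since $px(vy)^\omega\notin W$, the run is rejecting. ∎

*Proof of the lower bound in Theorem 1.2.* First, suppose that (B) fails, and let $w\notin W$ have no tame prefix. By Ramsey's theorem, $w=w_0w_1\cdots$, where $w_1,w_2,\dots$ are nonempty and have the same idempotent value. Put $p=w_0w_1$ and $g=w_1$. Then Lemma 6 applies, and $pg^\omega\notin W$. So the automaton of that lemma is nonempty if and only if the machine terminates.

Now suppose that (B) holds and (A) fails, say $xe^\omega\in W$ and $xf^\omega\notin W$ for an error pair $(e,f)$. By (B), the element $xf$ is tame. If $xfe^\omega$ were in $W$, then (2) for the residual of $xf$ would give $xf^\omega\in W$. Hence $xfe^\omega\notin W$.

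Let $u,v$ be equally long words with values $e,f$. The automaton emits a word of value $xe$ and then executes moves, emitting $v$ for wrong moves and $u$ for the others. It has no continuation after STOP.

A run has the value sequence $xe^\omega$ if it has no wrong move, $xfe^\omega$ if it has a positive finite number of them, and $xf^\omega$ otherwise. Only the first is in $W$. So the language is nonempty if and only if the machine does not terminate. ∎

*Proof of the lower bound in Theorem 1.3.* Let an error pair $(e,f)$ violate (1) or (2) with left context $x$. Since $ee=e$ and $ef=f$, it also does so with left context $xe$. Thus $xe$ is not tame. Apply Lemma 6 to words $p,g$ with values $xe,e$, and let fairness require infinitely many visits to states outside the lasso. The language is nonempty if and only if the machine terminates. ∎

*Proof of the lower bound in Theorem 1.4.* Loop programs compute exactly the primitive recursive functions [13]. By diagonalization, no primitive recursive algorithm decides whether a given loop program without input returns zero.

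Using fresh variables and copying, such a program can be rewritten in polynomial time so that it consists only of increments and of loops

$$\textbf{while } X>0\textbf{ do }(X:=X-1;\ \mathit{body}),$$

where the body does not mention $X$.

The automaton starts with a dummy move and then follows the control flow, with one state per move, guessing the outcomes of the loop tests. The color is $a$ if all variables are nonnegative and the move is not wrong, and $b$ otherwise. At the end of the program, the automaton enters a sink. The sink has color $\#$ if the result variable is zero, and $b$ otherwise. This coloring is polyhedral.

Consider a run that never reaches the sink, and take an outermost loop among those it iterates infinitely often. The run eventually stays inside this loop, so the variable of the loop tends to $-\infty$. Hence no run has infinitely many $a$'s.

A run is therefore accepting for $W_0$ exactly if its color word is in $a^*\#\Gamma^\omega$. This means that it is the true execution of the program and that the result is zero. ∎

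## Appendix B: Proof of Theorem 2

The lower bounds follow from Theorem 1. For the upper bounds, a *bounded expression* is a language of the form $\beta_1^*\cdots\beta_r^*$. We use the following classical result in the effective form proved in [6].

**Proposition 2.** *Given a context-free language $L$, one can compute a bounded expression $B$ such that every word of $L$ is a permutation of a word of $L\cap B$.*

**Lemma 7.** *Let $W$ be tame. Given a context-free language $L\subseteq\Delta^*$, one can compute a bounded expression $B$ with the following property. For all $\vec v\in\mathbb N^d$ and $\tau\in L$, some permutation $\tau'\in L\cap B$ of $\tau$ satisfies $\operatorname{val}(\vec v,\tau)\le\operatorname{val}(\vec v,\tau')$.*

*Proof.* The empty word needs no replacement, so take a grammar for the nonempty words of $L$ in Chomsky normal form. A *context* is a derivation $X\Rightarrow^*\alpha Y\alpha'$ with $\alpha,\alpha'\in\Delta^*$.

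For fixed $X,Y$, write $\alpha'$ in a disjoint copy of $\Delta$. The resulting words $\alpha\alpha'$ form a context-free language. Apply Proposition 2 to it, project the bounded expression onto each copy of $\Delta$, and concatenate the results for all $X,Y$.

This gives a bounded expression $B_0$ such that every context has a counterpart $X\Rightarrow^*\gamma Y\gamma'$ in which $\gamma,\gamma'\in B_0$ are permutations of $\alpha,\alpha'$, respectively. Call a context *flat* if both its sides are in $B_0$.

A *compressed derivation* is a derivation tree whose nodes are productions, with two or no children, or flat contexts, with one child. Consider those whose yield $\tau'$ is a permutation of $\tau$ with $\operatorname{val}(\vec v,\tau)\le\operatorname{val}(\vec v,\tau')$. Choose one with the fewest nodes.

Let $\nu_0,\dots,\nu_k$ be a branch of this tree. For $i<j$, the subtree at $\nu_i$ without the subtree at $\nu_j$ is a context. Its sides $\alpha,\alpha'$ are factors of $\tau'$, and each has a start vector determined by $\vec v$ and by its position in $\tau'$. Fix a flat counterpart with sides $\gamma,\gamma'$. Label $\{i,j\}$ by the four values of $\alpha,\alpha',\gamma,\gamma'$, where $\gamma$ and $\gamma'$ are evaluated at the start vectors of $\alpha$ and $\alpha'$.

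If $k$ exceeds a Ramsey number depending only on $|M|$, there are homogeneous indices $i_0<\dots<i_{4N}$, say with label $(e,e',s,s')$. Both $e$ and $e'$ are idempotent. For $r=0,4,\dots,4N-4$, replace the context between $\nu_{i_{r+1}}$ and $\nu_{i_{r+3}}$ by a single node holding its flat counterpart. This reduces the number of nodes.

Each side of a replaced context is only permuted, so the start vectors of all these sides and of all untouched factors stay the same. The two sides of the context between $\nu_{i_0}$ and $\nu_{i_{4N}}$ keep their lengths. Their values change from $e$ and $e'$ to $(ese)^N$ and $(e's'e')^N$.

A side that is empty does not change. For a nonempty side, the old and the new value form an error pair. By tameness, the value of the new yield is at least that of the old one, which contradicts minimality.

So the tree has bounded height, and hence a computably bounded number of nodes. Its yield is a product of boundedly many words from $B_0\cup\Delta$. All such products lie in one computable bounded expression. ∎

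*Proof of Theorem 2.* The *head* of a pushdown configuration consists of its state, its top stack symbol, and its counter vector. A *segment* from one head to another is a finite path that starts with the first head and a stack of height one, and ends with the second head. A segment can be executed on top of any stack, so segments with matching heads can be concatenated.

Every infinite path has infinitely many positions after which the stack never becomes lower. Call them *cuts*. The transitions between two cuts form a segment. Replacing the prefix before a cut, or the infix between two cuts, by another prefix or segment with the same final head leaves the rest of the path executable and its colors unchanged.

For fixed states and top symbols at both ends, the transition sequences of segments form an effectively context-free language. So do the transition sequences leading from a fixed configuration, with an arbitrary stack, to a given state and top symbol.

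Let $L$ be one of these languages, and let $B=\beta_1^*\cdots\beta_r^*$ be a bounded expression. The set

$$\{(n_1,\dots,n_r)\mid\beta_1^{n_1}\cdots\beta_r^{n_r}\in L\}$$

is effectively semilinear. This follows from Parikh's theorem [15], since context-free languages are effectively closed under inverse morphisms and intersection with regular languages. Together with Lemma 3.1, this shows that the following relation between $\vec v$ and $\vec v\,'$ is effectively semilinear for every $m\in M$:

$$\text{some }\tau\in L\cap B\text{ has effect }\vec v\,'-\vec v\text{ and satisfies }\operatorname{val}(\vec v,\tau)=m.\tag{5}$$

Let $W$ be tame. Use the relations (5), with the bounded expressions of Lemma 7, in place of $R_{K,x}$ and $R_{K,z}$. The proof of Lemma 4 then applies with heads in place of configurations and with all positions chosen among the cuts. So we can decide whether a given pushdown configuration has an infinite path with color word in $W$. Fairness is handled as in Theorem 1.1.

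Finally, let $W$ be almost tame. For each language of segments, take the bounded expression of Proposition 2. Every segment then has a shortcut within this expression, with the same heads and the same length. Use the corresponding relations (5) in place of $R_{1,s}$, and run the algorithm of Theorem 1.2.

Test (a) is decidable by the tame case. Test (b) is applied to the head of the last configuration, and it is sound because segments can be concatenated. The tree of run prefixes is still finitely branching, so the algorithm stops if the language is empty. If there is an accepting run, choose the positions $j_0<j_1<\cdots$ among its cuts. The argument of Theorem 1.2 then shows that one of the two tests eventually succeeds. ∎
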